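# Iteration Counts Independent of the Horizon in Progressive Decoupling for Stable Convex Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progressive decoupling solves a convex problem of Bolza by treating each instant of time separately in every iteration. We ask whether the number of iterations needed for a given accuracy at all instants has to grow with the time horizon. Consider a class of problems with uniformly bounded optimal arcs and a common linear growth bound on the Hamiltonian subgradients, and starting arcs that are bounded in a uniformly local Sobolev norm. We prove that the number of iterations is bounded over the class if and only if the optimality conditions are uniformly stable under perturbations that are small on each unit interval. Neither smoothness nor strict convexity is required. Uniform linear convergence is likewise equivalent to a Lipschitz form of stability. For time-independent data under the same bounds there are just two possibilities: the number is bounded over all long horizons, or some starting arcs need nearly $T/2$ iterations on a horizon of length $T$. The bounded trajectories of the Hamiltonian system decide which occurs.

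**Keywords:** *progressive decoupling algorithm, convex problems of Bolza, long horizons, weak scalability, uniform convergence, Hamiltonian trajectories, turnpikes.*

**MSC classifications:** 49M27, 49K40, 49N15, 65K10

## 1 Introduction

Splitting a large problem into many small ones pays best when the number of rounds needed to coordinate them doesn't grow with the size of the problem. In optimal control, an obvious measure of size is the length of the time interval. This paper examines from that angle the method of decoupling in the dynamics proposed by Rockafellar in [10].

The problem is to
$$
(P)\qquad \text{minimize }\int_0^T L(t,x(t),\dot x(t))\,dt+l(x(0),x(T))
$$
over the space $\mathcal A^2_n$ of arcs in $\mathbb R^n$ with square-integrable derivative. The functions $L(t,\cdot,\cdot)$ and $l$ are closed, proper and convex, and $L$ is a normal integrand. We call $\zeta=(x,p)\in\mathcal A^2_n\times\mathcal A^2_n$ a *pair*. It is an *optimal pair* if it satisfies the Euler–Lagrange and transversality conditions
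$$
(\dot p(t),p(t))\in\partial L(t,x(t),\dot x(t))\ \text{ a.e.},\qquad (p(0),-p(T))\in\partial l(x(0),x(T)). \tag{1.1}
$$
Then $x$ solves $(P)$ and $p$ solves its dual [6].

The method of [10] specializes the progressive decoupling algorithm of [8], which in the convex case goes back to Spingarn [12]. It generates pairs $\zeta^k=(x^k,p^k)$ by taking one proximal step at each instant and one for the endpoints, followed by an explicit linear projection. For fixed $T$ the pairs converge weakly in $\mathcal A^2_n\times\mathcal A^2_n$, hence uniformly on $[0,T]$. Our question is this:

> *When does a number of iterations independent of $T$ suffice for a given accuracy at every instant?*

The standard theory can't tell. It rests on nonexpansiveness in a Hilbert norm in which the squared initial error is typically of order $T$. That is enough to make the average step small, but it leaves open that error gathers from far away and piles up at one instant. It doesn't even give a bound on the iterates that is independent of $T$.

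There is an evident necessary condition. If a pair nearly satisfies (1.1) on every unit interval, the algorithm moves it only slightly in a fixed number of iterations. Such a pair must therefore already be near the optimal one. We call this property *stability*.

Our main result, Theorem 3.3, is that stability is also sufficient. It applies to classes of problems with a common growth bound and uniformly bounded optimal pairs (Assumption 2.1), and to starting pairs whose errors are uniformly bounded in a local Sobolev norm. In the same setting, Theorem 3.4 gives polynomial rates under Hölder stability and characterizes uniform linear convergence. Theorem 4.2 shows, for time-independent data, that the count is either bounded on long horizons or at least of order $T$.

Horizon-independent rates are known for time-decomposition methods of Schwarz type. Na, Shin, Anitescu and Zavala [5] prove local linear convergence for smooth, possibly nonconvex, discrete-time problems under uniform second-order and controllability conditions. Zhao, Anitescu and Na [14] treat linear-quadratic problems in continuous time, and Lu and Vanzan [3] study weak scalability in parabolic control. These results come from exponential decay of sensitivity or from the analysis of a linear iteration. Here the data can be nonsmooth, no rate of decay is assumed, and the condition obtained is necessary as well as sufficient. It covers bang-bang, singular and chattering controls (Examples 4.4 and 4.5).

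The uniformly local norms and exponential weights we use are borrowed from evolution equations on unbounded domains [2], [4]. The nearest argument known to us is that of Gallay and Slijepčević [1], who derive convergence on average from a local energy balance. They require the energy flux to be controlled by the dissipation, and they work with trajectories of bounded energy density. We assume neither, and we need a conclusion about every late iterate.

Section 2 develops local estimates for the algorithm. Section 3 proves the convergence theorems, and Section 4 turns to the verification of stability. Section 5 records the limits of the results.

## 2 Localizing the algorithm in time

It helps to treat the endpoints as one more instant. Take $T\ge1$, and join $0$ and $T$ into a single point $*$. This makes the interval a circle, with distance $d(t,s)=\min\{|t-s|,T-|t-s|\}$. Let $\mu$ be Lebesgue measure plus a unit mass at $*$. With a pair $\zeta=(x,p)$ associate the functions $X,P\in\mathcal L^2(\mu;\mathbb R^{2n})$ given by
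$$
\begin{aligned}
X(t)&=(x(t),\dot x(t)),& P(t)&=(\dot p(t),p(t))\qquad(t\ne *),\\
X(*)&=(x(0),x(T)),& P(*)&=(p(0),-p(T)).
\end{aligned}
$$
The functions $X$ form a closed subspace $\mathcal S$, and the functions $P$ form $\mathcal S^\perp$ [10, Proposition 2.7].

Let $\Gamma(t)$ be the graph of $\partial L(t,\cdot,\cdot)$ for $t\neq *$, and let $\Gamma(*)$ be the graph of $\partial l$. These sets are maximal monotone and depend measurably on $t$ [11, Chapters 12 and 14]. Condition (1.1) says that $(X(t),P(t))\in\Gamma(t)$ for $\mu$-almost every $t$.

The algorithm has a fixed parameter $r>0$. Dividing $L$, $l$ and $p$ by $r$ reduces it to $r=1$ and alters the quantities below only by constant factors, so we take $r=1$. The proximal steps then determine the unique point
$$
(Z^k(t),W^k(t))\in\Gamma(t)\quad\text{with}\quad Z^k(t)+W^k(t)=X^k(t)+P^k(t).
$$
The update is $X^{k+1}=\operatorname{proj}_{\mathcal S}Z^k$ and $P^{k+1}=P^k-\operatorname{proj}_{\mathcal S^\perp}Z^k$. Hence
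$$
Z^k=X^{k+1}-(P^{k+1}-P^k),\qquad W^k=P^{k+1}-(X^{k+1}-X^k). \tag{2.1}
$$
This is Algorithm 3.1 of [10]. (In formula (3.4) there, $p^k$ and $\dot p^k$ are interchanged; we follow its formula (3.1).) A sequence $\{\zeta^k\}$ so generated is a *run*, and $\Delta^k=\zeta^{k+1}-\zeta^k$ is its $k$th *step*.

We measure size on windows of fixed width:
$$
\|f\|_{\rm loc}^2=\sup_s\int_{d(t,s)\le1}|f|^2d\mu,\qquad \|\zeta\|=\|(X,P)\|_{\rm loc},\qquad |\zeta|_\infty=\max_{0\le t\le T}|\zeta(t)|.
$$
If $I\subset[0,T]$ is a unit interval containing $s$, then $|\zeta(s)|^2\le2\int_I(|\zeta|^2+|\dot\zeta|^2)dt$. In particular $|\zeta|_\infty\le2\|\zeta\|$. The *defect* of $\zeta$ in the optimality conditions is
$$
\operatorname{def}\zeta=\|\rho_\zeta\|_{\rm loc},\qquad\text{where }\ \rho_\zeta(t)=\operatorname{dist}\big((X(t),P(t)),\Gamma(t)\big).
$$

**Assumption 2.1** (growth and boundedness). *There is a constant $\kappa$ such that*

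(a) $|w|+|z'|\le\kappa(1+|z|+|w'|)$ *whenever* $(z',w')\in\partial L(t,z,w)$,

(b) *there is an optimal pair $\bar\zeta$ with* $|\bar\zeta|_\infty\le\kappa$.

Part (a) is linear growth of the subgradients of the Hamiltonian $H$. It follows from the growth conditions in [10, Assumption 2.1], since those bound the concave-convex function $H$ quadratically from both sides.

Applying (a) at a point of $\Gamma(t)$ nearest to $(X(t),P(t))$, we find a constant $C_\kappa$ such that, for any pair $\zeta$ and $\eta=\zeta-\bar\zeta$,
$$
|\dot\eta(t)|\le C_\kappa\big(1+|\eta(t)|+\rho_\zeta(t)\big)\ \text{ a.e.},\qquad \|\eta\|\le C_\kappa\big(1+|\eta|_\infty+\operatorname{def}\zeta\big). \tag{2.2}
$$

By a *class* we mean any collection of problems satisfying Assumption 2.1 with the same $\kappa$, each with a designated $\bar\zeta$. The data $L$, $l$ and $T\geq1$ can all vary.

**Definition 2.2** (stability). *For a class and $0<\varepsilon\le R$, let $\sigma(\varepsilon,R)$ be the infimum of $\operatorname{def}\zeta$ over all problems in the class and all pairs with $\varepsilon\le|\zeta-\bar\zeta|_\infty\le R$. The class is stable if $\sigma(\varepsilon,R)>0$ for all such $\varepsilon$ and $R$.*

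This property makes no reference to the algorithm. To connect the two, we introduce for $\tau\ge2$ the weights and energies
$$
\psi_{s,\tau}(t)=\exp(-d(t,s)/\tau),\qquad E_{s,\tau}(\zeta)=\int\psi_{s,\tau}\,(|X|^2+|P|^2)\,d\mu,\qquad E^\circ_{s,\tau}(\zeta)=\int_0^T\psi_{s,\tau}|\zeta|^2dt.
$$
Subscripts are dropped when they are fixed. Clearly $E^\circ\le E$ and $\int_0^T\psi\,dt\le2\tau$.

The set $\{t\mid 2i\le d(t,s)\le2i+2\}$ is covered by two windows. Summing over $i$ gives the second of the inequalities
$$
\tfrac12\|f\|^2_{\rm loc}\ \le\ \sup_s\int\psi_{s,\tau}|f|^2d\mu\ \le\ 2\tau\|f\|_{\rm loc}^2, \tag{2.3}
$$
and the first is immediate. Also $\psi(0)=\psi(T)$ and $|\dot\psi|\le\psi/\tau$. On integrating by parts, the boundary terms cancel against the mass at $*$, so that
$$
2\Big|\int\psi\,X\cdot P\,d\mu\Big|=2\Big|\int_0^T\dot\psi\;x\cdot p\,dt\Big|\le\frac1\tau E^\circ(\zeta). \tag{2.4}
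$$

**Proposition 2.3** (weighted energy inequality). *Let $\eta^k$ be the difference of two runs for the same problem. Let $X^k,P^k,Z^k,W^k$ stand here for the corresponding differences, so that $Z^k\cdot W^k\ge0$ by monotonicity. Define the dissipation by*
$$
G^k=|X^{k+1}-X^k|^2+|P^{k+1}-P^k|^2+2\,Z^k\cdot W^k.
$$
*Then*
$$
E(\eta^{k+1})+\int\psi\,G^kd\mu\le E(\eta^k)+\frac1\tau\Big[E^\circ(\eta^{k+1})+E^\circ(\eta^{k+1}-\eta^k)\Big], \tag{2.5}
$$
*and consequently*
$$
\Big(1-\frac1\tau\Big)\Big[E(\eta^{k+1})+\int\psi\,G^kd\mu\Big]\le E(\eta^k). \tag{2.6}
$$

**Proof.** The differences satisfy (2.1). Multiplying out $Z^k\cdot W^k$ gives the pointwise identity
$$
|X^{k+1}|^2+|P^{k+1}|^2+G^k=|X^k|^2+|P^k|^2+2X^{k+1}\!\cdot P^{k+1}+2(X^{k+1}-X^k)\cdot(P^{k+1}-P^k).
$$
Integrate against $\psi\,d\mu$ and use (2.4) twice to get (2.5). For (2.6), note that $E^\circ(\eta^{k+1}-\eta^k)\le\int\psi G^kd\mu$. □

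**Corollary 2.4** (steps and defects). *Every run satisfies*
$$
\rho_{\zeta^{k+1}}^2\le|X^{k+1}-X^k|^2+|P^{k+1}-P^k|^2,\qquad\text{hence}\qquad\operatorname{def}\zeta^{k+1}\le\|\Delta^k\|, \tag{2.7}
$$
*as well as*
$$
E(\zeta^k-\zeta^0)\le k^2\Big(1-\frac1\tau\Big)^{-k}\int\psi\,\rho_{\zeta^0}^2\,d\mu. \tag{2.8}
$$
*Moreover $\|\zeta^k-\zeta^0\|\le4^k\operatorname{def}\zeta^0$, and the difference of two runs obeys $\|\eta^{k+1}\|\le4\|\eta^k\|$.*

**Proof.** Inequality (2.7) is read off from (2.1).

For (2.8), put $h=Z^0-X^0$. At a given $t$, write $(X^0,P^0)$ as a nearest point of $\Gamma(t)$ plus $(a,b)$. Monotonicity gives $(a+h)\cdot(b-h)\ge0$, which is the same as $|h+\frac12(a-b)|\le\frac12|a+b|$. Therefore
$$
|h|\le\tfrac12\big(|a+b|+|a-b|\big)\le\rho_{\zeta^0}.
$$
Since $h=(X^1-X^0)-(P^1-P^0)$, it follows from (2.4) that $(1-1/\tau)E(\Delta^0)\le\int\psi\rho_{\zeta^0}^2d\mu$. Applying (2.6) to the runs $\{\zeta^{j+1}\}$ and $\{\zeta^j\}$ gives $E(\Delta^j)\le(1-1/\tau)^{-j}E(\Delta^0)$. The triangle inequality for $E^{1/2}$ now yields (2.8).

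The last two assertions come from (2.8), (2.6) and (2.3) with $\tau=2$. □

From here on, $\eta^k=\zeta^k-\bar\zeta$ is the error of a run, and $G^k$ is its dissipation relative to the constant run $\bar\zeta$. Stability is a statement about the whole interval and about errors of limited size. The next result converts it into a local estimate valid for errors of any size.

**Proposition 2.5** (error controlled by nearby dissipation). *Suppose $0<\sigma\le\varepsilon$ and that $\operatorname{def}\zeta\ge\sigma$ whenever $|\zeta-\bar\zeta|_\infty=\varepsilon$. Put $\lambda=4\varepsilon/\sigma$ and $g^k(s)=\int\psi_{s,\lambda}G^kd\mu$. Then*
$$
|\eta^{k+1}(s)|\le\max\{\varepsilon,\ 5\varepsilon\sigma^{-2}g^k(s)\}\quad\text{for all }s\in[0,T]. \tag{2.9}
$$
*Furthermore, when $\tau\ge2\lambda$,*
$$
\max_t\psi_{s,\tau}(t)g^k(t)\le\int\psi_{s,\tau}G^kd\mu,\qquad\int_0^T\psi_{s,\tau}\,g^k\,dt\le4\lambda\int\psi_{s,\tau}G^kd\mu. \tag{2.10}
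$$

**Proof.** Translate each $\Gamma(t)$ by $-(\bar X(t),\bar P(t))$, so that $\bar\zeta=0$ and $(0,0)\in\Gamma(t)$. Write $\eta,Z,W$ for $\eta^{k+1},Z^k,W^k$.

We first show that
$$
\operatorname{dist}\big(\theta(Z,W),\Gamma(t)\big)^2\le2\theta\,Z\cdot W\qquad\text{for }0\le\theta\le1. \tag{2.11}
$$
By maximal monotonicity there is $h$ with $(\theta Z+h,\theta W-h)\in\Gamma(t)$. Comparing this point with $(0,0)$ and with $(Z,W)$ gives
$$
\theta^2Z\cdot W+\theta\,h\cdot(W-Z)\ge|h|^2,\qquad(1-\theta)^2Z\cdot W-(1-\theta)\,h\cdot(W-Z)\ge|h|^2.
$$
Adding these with weights $1-\theta$ and $\theta$ yields $|h|^2\le\theta(1-\theta)Z\cdot W$, which proves (2.11).

Now let $M=\max_t\psi_{s,\lambda}(t)|\eta(t)|$, so that $|\eta(s)|\le M$. We can suppose $M>\varepsilon$. Put $\theta(t)=(\varepsilon/M)\psi_{s,\lambda}(t)\in(0,1)$. The pair $\theta\eta$ has $|\theta\eta|_\infty=\varepsilon$, so its defect is at least $\sigma$.

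The functions $(X,P)$ belonging to $\theta\eta$ differ from $\theta(X^{k+1},P^{k+1})$ by at most $|\dot\theta||\eta|\le\varepsilon/\lambda$, and they don't differ at $*$. By (2.1) and (2.11),
$$
\rho_{\theta\eta}^2\le3\varepsilon^2\lambda^{-2}\mathbf 1_{t\ne*}+3\theta\,G^k.
$$
A window has Lebesgue measure at most $2$. Therefore
$$
\sigma^2\le\tfrac38\sigma^2+3(\varepsilon/M)\,g^k(s),
$$
and (2.9) follows.

Finally, the triangle inequality gives $\psi_{s,\tau}(t)\psi_{t,\lambda}(t')\le\psi_{s,\tau}(t')\psi_{t,2\lambda}(t')$ for $\tau\ge2\lambda$. Both parts of (2.10) are consequences of this. □

## 3 Removing the horizon from the iteration count

The first task is to bound the iterates. An interval of length $m$ holds energy of order $m$, and in $m$ iterations not much more can arrive. One of those iterations must then dissipate only a bounded amount over the entire interval. By Proposition 2.5, the error can't be concentrated anywhere at that iteration.

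**Proposition 3.1** (boundedness of the iterates). *Under Assumption 2.1, suppose $0<\sigma\le1$ and that $\operatorname{def}\zeta\ge\sigma$ whenever $|\zeta-\bar\zeta|_\infty=1$. For each $R$ there is $B\ge1$, depending only on $\kappa$, $\sigma$ and $R$, such that $\|\eta^0\|\le R$ implies $\|\eta^k\|\le B$ for all $k$.*

**Proof.** Constants $C$ will depend only on $\kappa$ and $\sigma$. Take an integer $m\ge\lambda=4/\sigma$, and set
$$
a_k=m^{-1}\sup_sE_{s,m}(\eta^k).
$$
By (2.3), $a_0\le2R^2$.

The unweighted energy of $\eta^k$ within distance $m$ of any point is at most $\exp(1)\,ma_k$. The set $\{t\mid2im\le d(t,s)\le2(i+1)m\}$ is covered by two such intervals, and on it $\psi_{s,2m}\le\exp(-i)$. Hence $E_{s,2m}(\eta^k)\le9ma_k$.

Fix $s$ and $k$, and iterate (2.6) with $\tau=2m$. Since $(1-1/(2m))^m\ge\frac12$, we get
$$
\sum_{j=k}^{k+m-1}\int\psi_{s,2m}G^jd\mu\le18\,ma_k.
$$
So for some $j$ in this range, $D:=\int\psi_{s,2m}G^jd\mu\le18a_k$.

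By (2.10), the function $f=\psi_{s,2m}\,g^j$ satisfies $\max f\le D$ and $\int_0^Tf\,dt\le4\lambda D$. Because $\psi_{s,m}=\psi_{s,2m}^2$, inequality (2.9) with $\varepsilon=1$ gives
$$
\psi_{s,m}|\eta^{j+1}|^2\le\psi_{s,m}+Cf^2\quad\text{on }[0,T].
$$
This controls the values of $\eta^{j+1}$, including those at the endpoints. Its derivative is controlled by (2.2) and (2.7). Altogether,
$$
E_{s,m}(\eta^{j+1})\le C(m+D^2+D)\le C(m+a_k^2).
$$
At most $m-1$ further iterations lead to index $k+m$. By (2.6) with $\tau=m$, they multiply the energy by at most $(1-1/m)^{1-m}<3$. As $s$ was arbitrary,
$$
a_{k+m}\le C_1\big(1+a_k^2/m\big), \tag{3.1}
$$
with $C_1$ independent of $m$.

Let $A=\max\{2C_1,2R^2\}$, and choose $m\ge\max\{\lambda,2C_1A\}$. Then (3.1) preserves the bound $a_k\le A$ along the multiples of $m$. For the other indices $a_k\le3A$, again by (2.6). Finally, (2.3) gives $\|\eta^k\|^2\le6mA$. □

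The second task is to make the steps small at every instant and for every late iteration. The point is that the transport terms in (2.5) involve only the values of the arcs, which stability makes small on average. They don't involve the derivatives, which might remain large.

**Proposition 3.2** (uniform decay of the steps). *There is an absolute constant $C_0\geq1$ with the following property. Suppose $\|\eta^k\|\le B$ for all $k$. Suppose also that $0<\sigma\le\varepsilon\le B$ and that $\operatorname{def}\zeta\ge\sigma$ whenever $|\zeta-\bar\zeta|_\infty=\varepsilon$. Then*
$$
\|\Delta^k\|^2\le C_0\,\varepsilon B\qquad\text{for all }\ k\ge\frac{9B^4}{\varepsilon\sigma^3}.
$$

**Proof.** Take $\tau=8(B/\sigma)^3$ and $N=\lceil\tau B/\varepsilon\rceil$. Then $\tau\ge2\lambda$ for $\lambda=4\varepsilon/\sigma$, and
$$
\tau\le N\le\tfrac98\,\tau B/\varepsilon=9B^4/(\varepsilon\sigma^3).
$$
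Fix $s$ and $k\ge N$. Let $J=\{k-N+1,\dots,k\}$ and $S=\sum_{j\in J}E^\circ(\eta^{j+1})$.

*Finding one small step.* Summing (2.5) over $J$ and using (2.3), we obtain
$$
\frac12\sum_{j\in J}\int\psi\,G^jd\mu\le2\tau B^2+\frac S\tau. \tag{3.2}
$$
The crude bound $S\le2N\tau B^2$ shows that $\sum_{j\in J}\int\psi G^jd\mu\le8NB^2$.

This in turn improves the bound on $S$. Indeed, (2.9) and $|\eta^{j+1}|_\infty\le2B$ give $|\eta^{j+1}|^2\le\varepsilon^2+10B\varepsilon\sigma^{-2}g^j$. So by (2.10),
$$
S\le2N\tau\varepsilon^2+160B\varepsilon^2\sigma^{-3}\cdot8NB^2=162N\tau\varepsilon^2. \tag{3.3}
$$
Insert this in (3.2), and recall that $E(\Delta^j)\le\int\psi G^jd\mu$. We find an index $i\in J$ with
$$
E(\Delta^i)\le4\tau B^2/N+324\,\varepsilon^2\le328\,\varepsilon B. \tag{3.4}
$$

*Passing from $i$ to $k$.* Suppose $i<k$, and put $V=\sum_{j=i+1}^kE(\Delta^j-\Delta^{j-1})$. Applying (2.5) to the runs $\{\zeta^{j+1}\}$ and $\{\zeta^j\}$ and summing gives
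$$
E(\Delta^k)+\tfrac12V\le E(\Delta^i)+\frac1\tau\sum_{j=i+1}^kE^\circ(\Delta^j). \tag{3.5}
$$
Let $\langle\cdot,\cdot\rangle$ be the inner product belonging to $E^\circ$. Since $\Delta^j=\eta^{j+1}-\eta^j$, summation by parts yields
$$
\sum_{j=i+1}^kE^\circ(\Delta^j)=\langle\eta^{k+1},\Delta^k\rangle-\langle\eta^{i+1},\Delta^i\rangle-\sum_{j=i+1}^k\langle\eta^j,\Delta^j-\Delta^{j-1}\rangle.
$$
Estimate each product by
$$
\tau^{-1}|\langle\eta,\Delta\rangle|\le\tfrac12\tau^{-2}E^\circ(\eta)+\tfrac12E(\Delta).
$$
Every error appearing here is counted in $S$, and none appears more than twice. The last term of (3.5) is therefore at most
$$
S/\tau^2+\tfrac12\big[E(\Delta^k)+E(\Delta^i)+V\big].
$$
It follows from (3.3) and (3.4) that
$$
E(\Delta^k)\le3E(\Delta^i)+2S/\tau^2\le1350\,\varepsilon B.
$$
When $i=k$ this bound is contained in (3.4). Since $s$ was arbitrary, (2.3) gives the assertion with $C_0=2700$. □

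**Theorem 3.3** (convergence independent of the horizon). *For a class of problems satisfying Assumption 2.1 with a common $\kappa$, the following are equivalent.*

(a) *The class is stable.*

(b) *For every $R>0$ and $\varepsilon>0$ there is $K$ such that, for every problem in the class and every run with $\|\zeta^0-\bar\zeta\|\le R$,*
$$
\max_{0\le t\le T}\big|(x^k(t),p^k(t))-(\bar x(t),\bar p(t))\big|\le\varepsilon\qquad\text{for all }k\ge K.
$$

**Proof.** Assume (a), and let $\varepsilon\le1$. Obtain $B$ from Proposition 3.1 with $\sigma=\min\{1,\sigma(1,1)\}$. Then define in succession
$$
\delta=\min\{\varepsilon,\sigma(\varepsilon,2B)\},\qquad\varepsilon'=\frac{\delta^2}{4C_0B},\qquad\sigma'=\min\{\varepsilon',\sigma(\varepsilon',\varepsilon')\}.
$$
By Proposition 3.2 and (2.7),
$$
\operatorname{def}\zeta^k\le\delta/2\qquad\text{for all }\ k\ge K:=1+\frac{9B^4}{\varepsilon'\sigma'^{\,3}}. \tag{3.6}
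$$
Since $|\eta^k|_\infty\le2B$ and $\delta/2<\sigma(\varepsilon,2B)$, this forces $|\eta^k|_\infty<\varepsilon$.

Conversely, assume (b). Consider a pair with $\varepsilon\le|\zeta-\bar\zeta|_\infty\le R$ and $\operatorname{def}\zeta\le1$. By (2.2), $\|\zeta-\bar\zeta\|\le C_\kappa(2+R)$. Take an integer $K$ from (b) for this radius and the accuracy $\varepsilon/2$. The run starting at $\zeta$ then satisfies, by Corollary 2.4,
$$
\varepsilon/2\le|\zeta^K-\zeta|_\infty\le2\cdot4^K\operatorname{def}\zeta.
$$
Thus $\sigma(\varepsilon,R)\ge\min\{1,4^{-K-1}\varepsilon\}>0$. □

In finite dimensions, linear convergence of progressive decoupling is tied to metric subregularity [9]. Part (b) of the next theorem is a counterpart for arcs, with constants that don't depend on the horizon.

**Theorem 3.4** (rates). *Consider a class as in Theorem 3.3.*

(a) *Let $\gamma\ge1$. Suppose that for each $R\ge1$ there is $c>0$ with $\sigma(\varepsilon,R)\ge c\,\varepsilon^\gamma$ for all $\varepsilon\in(0,1]$. Then*
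$$
|\zeta^k-\bar\zeta|_\infty=O\big(k^{-1/[2\gamma(3\gamma+1)]}\big),
$$
*uniformly over the class and over runs with $\|\zeta^0-\bar\zeta\|$ below any given bound.*

(b) *The following two properties are equivalent, the constants being common to the whole class.*

- (b1) *For each $R$ there is $\Lambda$ such that $\|\zeta-\bar\zeta\|\le\Lambda\operatorname{def}\zeta$ whenever $\|\zeta-\bar\zeta\|\le R$.*
- (b2) *For each $R$ there are $C$ and $q<1$ such that $\|\zeta^k-\bar\zeta\|\le Cq^k\|\zeta^0-\bar\zeta\|$ for all $k$ whenever $\|\zeta^0-\bar\zeta\|\le R$.*

**Proof.** In case (a), the quantities $\delta$, $\varepsilon'$ and $\sigma'$ in (3.6) are bounded below by positive multiples of $\varepsilon^\gamma$, $\varepsilon^{2\gamma}$ and $\varepsilon^{2\gamma^2}$. Hence $K=O(\varepsilon^{-2\gamma(3\gamma+1)})$.

Assume (b1). By (2.2), for each $B\geq1$ there is $\Lambda\ge B$ such that the inequality in (b1) holds on the ball of radius $B$ and, in addition,
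$$
\sigma(\varepsilon,B)\ge\varepsilon/(2\Lambda)\qquad\text{for }0<\varepsilon\le B.
$$
In particular the class is stable. Proposition 3.1 then bounds all the errors by some $B$ depending on $R$, and we take $\Lambda$ for this $B$.

Put $b_k=\sup_{j\ge k}\|\eta^j\|$ and $\nu=1/(4C_0\Lambda^2)$. If $b_k>0$, apply Proposition 3.2 to the run restarted at $k$, with $b_k$, $\nu b_k$ and $\nu b_k/(2\Lambda)$ in the roles of $B$, $\varepsilon$ and $\sigma$. With $N=\lceil72\Lambda^3\nu^{-4}\rceil$, this gives
$$
\|\eta^{j+1}\|\le\Lambda\|\Delta^j\|\le b_k/2\qquad\text{for }j\ge k+N.
$$
So $b_{k+N+1}\le b_k/2$ for all $k$. In particular $b_0=\max_{j\le N}\|\eta^j\|$, which is at most $4^N\|\eta^0\|$ by Corollary 2.4. These two facts give (b2).

Conversely, under (b2) choose $K$ with $Cq^K\le\frac12$. Then
$$
\|\eta^0\|\le\|\eta^K\|+\|\zeta^K-\zeta^0\|\le\tfrac12\|\eta^0\|+4^K\operatorname{def}\zeta^0,
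$$
which is (b1). □

Uniformity also allows the iterations to be carried out inexactly, with errors that need not be summable.

**Corollary 3.5** (inexact iterations). *For a stable class, $R>0$ and $\varepsilon\in(0,1]$, there are $K$ and $\delta>0$ with the following property. Suppose $\|\zeta^0-\bar\zeta\|\le R$, and each $\zeta^{k+1}$ lies within $\delta$ of the exact successor of $\zeta^k$ in the norm $\|\cdot\|$. Then $|\zeta^k-\bar\zeta|_\infty\le\varepsilon$ for all $k\ge K$.*

**Proof.** Let $R_1=\max\{R,3C_\kappa+1\}$, and take an integer $K$ from (3.6) for the radius $R_1$ and accuracy $\varepsilon/2$. By (2.2), exact runs that start within $R_1$ of $\bar\zeta$ have $\|\eta^k\|\le3C_\kappa$ for $k\ge K$.

Set $\delta=16^{-K}\varepsilon/4$. By Corollary 2.4, the inexact sequence stays for $2K$ iterations within $\varepsilon/4$ of the exact run started at any of its members. Thus $\|\zeta^j-\bar\zeta\|\le R_1$ implies both $\|\zeta^{j+K}-\bar\zeta\|\le R_1$ and $|\zeta^k-\bar\zeta|_\infty\le\varepsilon$ for $j+K\le k\le j+2K$. Apply this with $j=0,K,2K,\dots$ □

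## 4 Reading stability from the Hamiltonian dynamics

Until Example 4.5, we fix $l$ and a time-independent $L$, and vary only $T$. We suppose that Assumption 2.1 holds with one $\kappa$ for all large $T$, the designated pairs being $\bar\zeta_T$.

A *trajectory* is a pair that satisfies the Euler–Lagrange condition in (1.1), or equivalently the Hamiltonian condition, on some interval. A *boundary layer* consists of bounded trajectories $\zeta^+$ on $[0,\infty)$ and $\zeta^-$ on $(-\infty,0]$ such that
$$
(p^+(0),-p^-(0))\in\partial l(x^+(0),x^-(0)).
$$

**Proposition 4.1** (long-horizon limits). *Let $T_i\to\infty$, and let $\zeta_i$ be pairs on $[0,T_i]$ with $|\zeta_i|_\infty$ bounded and $\operatorname{def}\zeta_i\to0$. Then a subsequence of $(\zeta_i(\cdot),\zeta_i(T_i+\cdot))$ converges locally uniformly to a boundary layer. If $t_i\to\infty$ and $T_i-t_i\to\infty$, a subsequence of $\zeta_i(t_i+\cdot)$ converges locally uniformly to a bounded trajectory on $\mathbb R$.*

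**Proof.** The norms $\|\zeta_i\|$ are bounded by (2.2). So in each case a subsequence converges locally uniformly to some bounded $(x,p)$, with derivatives converging weakly in $\mathcal L^2_{\rm loc}$.

Select measurably nearest points $(z_i,w_i,z_i',w_i')$ in the graph of $\partial L$. Then $(z_i,w_i')\to(x,p)$ strongly and $(w_i,z_i')\to(\dot x,\dot p)$ weakly in $\mathcal L^2_{\rm loc}$. For any fixed $(a,b,a',b')$ in that graph,
$$
(z_i-a)\cdot(z_i'-a')+(w_i-b)\cdot(w_i'-b')\ge0.
$$
Each product has one strongly convergent factor. The inequality therefore passes to the limit when integrated over bounded measurable sets, and so it holds a.e. for the limit.

Using a countable dense subset of the graph and maximal monotonicity, we get the Euler–Lagrange condition. The endpoint condition passes to the limit because $\partial l$ has closed graph. □

Applied to the pairs $\bar\zeta_T$, this shows that a boundary layer and a bounded trajectory on $\mathbb R$ both exist. If the latter is unique, it is invariant under time shifts and hence constant. It is then the turnpike.

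**Theorem 4.2** (bounded count or growth with the horizon). *Under the assumptions of this section, the following alternative holds.*

(a) *Suppose there is just one bounded trajectory on $\mathbb R$ and just one boundary layer. Then for all $R,\varepsilon>0$ there is $K$ such that $|\zeta^k-\bar\zeta_T|_\infty\le\varepsilon$ whenever $k\ge K$, $T\ge K$ and $\|\zeta^0-\bar\zeta_T\|\le R$.*

(b) *Otherwise there are $R,\varepsilon>0$ such that, for every $c\in(0,\frac12)$ and all sufficiently large $T$, some run with $\|\zeta^0-\bar\zeta_T\|\le R$ has $|\zeta^k-\bar\zeta_T|_\infty\ge\varepsilon$ for every $k\le cT$.*

**Proof.** (a) Given $0<\varepsilon\le R$, we claim that $\sigma(\varepsilon,R)>0$ for the class of all sufficiently long horizons. If not, there are $T_i\to\infty$, pairs $\zeta_i$ and times $t_i$ with
$$
\operatorname{def}\zeta_i\to0,\qquad|\zeta_i-\bar\zeta_{T_i}|_\infty\le R,\qquad|\zeta_i(t_i)-\bar\zeta_{T_i}(t_i)|\ge\varepsilon.
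$$
Along a subsequence, either one of $t_i$ and $T_i-t_i$ converges or both tend to infinity. Apply Proposition 4.1 to $\zeta_i$ and to $\bar\zeta_{T_i}$. It produces two different boundary layers in the first case and two different bounded trajectories on $\mathbb R$ in the second. That proves the claim.

The derivation of (3.6) uses only three values of $\sigma(\cdot,\cdot)$, chosen in succession. It therefore applies to all sufficiently long horizons.

(b) Suppose there are two bounded trajectories on $\mathbb R$. After a shift, their values at $0$ differ, say by $4\varepsilon$. For each $T$, one of the two, call it $\zeta$, has $|\zeta(0)-\bar\zeta_T(T/2)|\ge2\varepsilon$. Take $\zeta^0(t)=\zeta(t-T/2)$ and $s=T/2$.

Suppose instead that there are two boundary layers. They differ by some $4\varepsilon$ at a fixed time, which corresponds for large $T$ to a point $s\in[0,T]$ at a fixed distance from $*$. Choose a layer whose value there differs from $\bar\zeta_T(s)$ by at least $2\varepsilon$. Let $\zeta^0$ equal $\zeta^+$ on $[0,\frac{T-1}2]$, equal $\zeta^-(\cdot-T)$ on $[\frac{T+1}2,T]$, and be affine in between.

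In both cases Assumption 2.1(a) bounds $\|\zeta^0-\bar\zeta_T\|$ independently of $T$. The function $\rho_{\zeta^0}$ is bounded as well. It vanishes outside a set of $\mu$-measure one whose distance from $s$ is at least $T/2-O(1)$. By (2.8), for $k\le cT$,
$$
|\zeta^k(s)-\zeta^0(s)|^2\le4E_{s,\tau}(\zeta^k-\zeta^0)\le CT^2\,(1-1/\tau)^{-cT}\exp\big(-T/(2\tau)\big).
$$
Fix $\tau$ so large that $-c\tau\log(1-1/\tau)<\frac12$. The right side then tends to $0$ as $T\to\infty$, and eventually it is below $\varepsilon^2$. □

Case (b) can occur even though every horizon has a unique optimal pair. For $L(x,v)=\frac12v^2$ with $x(0)=0$ and a free right endpoint, that pair is $(0,0)$. Yet every constant $(x,0)$ is a bounded trajectory.

Case (a) can be checked by a monotonicity device from [7]. For two trajectories, the function $F=(x-x')\cdot(p-p')$ is nondecreasing. Suppose we compare two bounded trajectories on $\mathbb R$, or two boundary layers, and know that $F\to0$ at the infinite ends. Then $F\equiv0$. On $\mathbb R$ this is immediate. For layers we have $F^+(0)\le0\le F^-(0)$, whereas monotonicity of $\partial l$ gives $F^+(0)\ge F^-(0)$.

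**Corollary 4.3** (strictly concave-convex Hamiltonians). *Under the assumptions of this section, if $H$ is finite and strictly concave-convex, then case (a) of Theorem 4.2 holds.*

**Proof.** Compare two bounded trajectories on $\mathbb R$, or two layers. By strict monotonicity and compactness, $\dot F$ is bounded below by a positive constant wherever $|\zeta-\zeta'|$ exceeds a given positive number. Since $F$ is bounded, $\zeta-\zeta'\to0$ along a sequence going to each infinite end. Hence $F\to0$ there, so $F\equiv0$, and this forces $\zeta=\zeta'$. □

**Example 4.4** (Fuller's problem). *For the problem of minimizing $\frac12\int_0^Tx_1^2\,dt$ subject to $\dot x_1=x_2$, $|\dot x_2|\le1$ and $x(0)=a$, case (a) of Theorem 4.2 holds.*

**Proof.** The trajectories solve
$$
\dot x_1=x_2,\qquad\dot x_2\in\partial|p_2|,\qquad\dot p_1=x_1,\qquad\dot p_2=-p_1,
$$
so Assumption 2.1(a) holds. It is classical that there is a trajectory $\zeta^a$ with $x(0)=a$ which vanishes identically after a finite time, its control switching infinitely often when $a\ne0$ [13]. This trajectory is an optimal pair for all large $T$.

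Compare any bounded trajectory on $\mathbb R$ with $0$, and any boundary layer with $(\zeta^a,0)$. Denote the difference by $(\xi,\pi)$. Then $\dot F\ge\xi_1^2$, so $\xi_1$ is square-integrable. Its second derivative is bounded, so $\xi\to0$ at the infinite ends. Hence $F\equiv0$ and $\xi\equiv0$.

Now $\pi_2$ is affine on each line or half-line. It vanishes on any interval where the reference trajectory does, because $\dot x_2=0$ requires $p_2=0$. Thus $\pi\equiv0$. □

With time-dependent data there need be no turnpike, but Theorem 3.4 still applies.

**Example 4.5** (tracking with bounded controls). *Fix a matrix $A$ whose eigenvalues have negative real parts, a nonempty compact convex set $U\subset\mathbb R^n$, and numbers $b,\beta\ge0$. Consider the class of problems*
$$
\text{minimize }\ \frac12\int_0^T\big(|x-y(t)|^2+\beta|u|^2\big)dt\quad\text{subject to}\quad\dot x=Ax+u,\ \ u(t)\in U,\ \ x(0)=a,
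$$
*with any $T\ge1$, any $|a|\le b$, and any measurable $y$ with $|y(t)|\le b$. The hypothesis of Theorem 3.4(a) holds with $\gamma=4$. If $\beta>0$, then (b1) holds too.*

**Proof.** Write $\varphi=\frac\beta2|\cdot|^2+\delta_U$, where $\delta_U$ is the indicator of $U$. Conditions (1.1) read
$$
\dot p=x-y-A^{\!\top}p,\qquad p\in\partial\varphi(\dot x-Ax),\qquad x(0)=a,\qquad p(T)=0.
$$
An optimal control exists by weak compactness, and its first-order condition gives such a pair. Exponential decay of $\exp(tA)$ bounds the pair uniformly. So Assumption 2.1 holds.

Let $\zeta$ be any pair, and write $\eta=\zeta-\bar\zeta=(\xi,\pi)$, $\rho=\rho_\zeta$ and $\delta=\operatorname{def}\zeta$. For two points of $\Gamma(t)$ with $t\neq*$, the monotonicity product is at least the squared difference of their first components. Apply this to $(\bar X,\bar P)$ and a point of $\Gamma(t)$ nearest to $\zeta$. With $(X,P)$ belonging to $\eta$, we get
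$$
|\xi|^2\,\mathbf 1_{t\ne*}\le2X\cdot P+2\rho\,|(X,P)|+4\rho^2.
$$
By (2.3) and (2.4),
$$
\int_0^T\psi|\xi|^2dt\le E^\circ(\eta)/\tau+8\tau\big(\delta\|\eta\|+\delta^2\big).
$$
Also $\dot\pi+A^{\!\top}\pi=\xi+O(\rho)$ and $|\pi(T)|\le\rho(*)$. Backward variation of constants and Young's convolution inequality give
$$
\int_0^T\psi|\pi|^2dt\le C\int_0^T\psi|\xi|^2dt+C\int\psi\rho^2d\mu,
$$
with $C$ independent of $\tau$ once $\tau$ is large. Fixing $\tau$ large enough and combining the two estimates, we obtain
$$
\sup_sE^\circ_{s,\tau}(\eta)\le C\big(\delta\|\eta\|+\delta^2\big). \tag{4.1}
$$

If $|\eta|_\infty\le R$ and $\delta\le1$, then $\|\eta\|$ is bounded by (2.2). On a unit interval $I$ containing $s$,
$$
|\eta(s)|^2\le\int_I|\eta|^2dt+2\|\eta\|\Big(\int_I|\eta|^2dt\Big)^{1/2}\le C_R\,\delta^{1/2}.
$$
This gives $\gamma=4$.

If $\beta>0$, then $\dot x-Ax=\operatorname{proj}_U(p/\beta)+O(\rho)$, so $|\dot\eta|\le C(|\eta|+\rho)$. Then (4.1) yields $\|\eta\|^2\le C(\delta\|\eta\|+\delta^2)$, which is (b1). □

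For $\beta=0$ the optimal controls in this example can mix bang-bang and singular arcs in a pattern that depends on $y$. No assumption on that pattern was needed.

## 5 Refinements and extensions

Sections 2 and 3 use nothing about the sets $\Gamma(t)$ beyond maximal monotonicity, measurability and Assumption 2.1. The results there therefore hold also for monotone two-point boundary value problems that don't come from minimization, with resolvents in place of proximal mappings.

They do depend on time being one-dimensional. The dissipation $D$ in the proof of Proposition 3.1 is bounded because an interval of length $m$ holds energy of the same order as the number of iterations needed to cross it. Whether Theorem 3.3 extends to variational problems in several independent variables is left open.

Some other limits should be noted:

- Stability implies that each problem has just one optimal pair. Nothing is claimed about uniform approach to larger solution sets.
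- Assumption 2.1(a) excludes state constraints, as do the growth conditions of [10].
- Convergence of the derivatives is asserted only in Theorem 3.4(b).
- The constants and the exponent in Theorem 3.4(a) were not optimized, and we don't expect them to be sharp.
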